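# PPML and Large Domestic Flows: Where Heavy-Tailed Inference Ends and Why

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger, Ji, and Wang (2026) obtain a stable limit and a valid country-level bootstrap for Poisson pseudo-maximum likelihood (PPML) when gravity shocks have tail index $\alpha\in(1,2)$. They admit domestic flows of the same order as one bilateral flow. We determine how far this restriction can be relaxed. We keep their i.i.d. shocks and bounded design, with $N$ countries, and scale expected domestic flows by a factor $D$. For $D=o(N)$ and under a nondegeneracy condition, their limit holds if and only if $D=o(N^{\underline\gamma})$, for an explicit $\underline\gamma<1$ whose formula changes at $\alpha=3/2$. Beyond a second exponent $\overline\gamma<1$, a deterministic bias dominates and sandwich coverage tends to zero. The bootstrap on $G$ countries has zero limiting coverage when $G^{\overline\gamma}\ll D\ll G$. When $D\asymp N$, so that home shares do not vanish, the PPML coefficient vector is inconsistent in every bounded design with symmetric expected flows, for every nondegenerate shock distribution.

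## 1 Introduction

Gravity equations are commonly estimated by the PPML estimator of Santos Silva and Tenreyro (2006), with exporter and importer effects, domestic sales, and an internal-trade dummy. Egger, Ji, and Wang (2026, henceforth EJW) study PPML under i.i.d. shocks with tail index $\alpha\in(1,2)$. With $N$ countries, they show that the estimation error has order $N^{2/\alpha-2}$ and a stable limit, and that resampling $G\ll N$ countries gives valid confidence intervals.

Their theorems concern international flows. Their Remark 2 admits domestic flows with bounded means and acknowledges that this condition is restrictive. It forces each country to spend a share of order $1/N$ at home. In their application to 79 countries, the internal-trade coefficient is 4.487, which multiplies domestic flows by $D\approx89$. Thus $D$ is comparable to $N$.

How large can $D$ be before the theory fails? This paper gives three answers.

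First, we find the exact thresholds. An expansion valid for all $D=o(N)$ has two noise terms and two explicit bias terms. In nondegenerate designs with $\alpha\le3/2$, the stable limit gives way directly to bias as $D$ grows. For $\alpha>3/2$, a second stable limit, driven by the domestic shocks, lies in between. Making domestic flows less noisy postpones the breakdown, but it occurs at some $D=o(N)$ even if they contain no noise.

Second, PPML is inconsistent when $D\asymp N$. This holds in every bounded design with symmetric expected flows and for all nondegenerate i.i.d. shocks, including bounded ones. The conditional mean is correctly specified throughout. In a two-bloc example, the estimated effect of a trade agreement stays away from zero although the true effect is zero.

Third, the country-level bootstrap breaks down earlier than the estimator. A subnetwork keeps each sampled country's domestic flow and discards most of its trade, so it is a much less open economy. The bootstrap interval can have limiting coverage zero while the full-sample estimator still obeys EJW's limit theorem.

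**Literature.** First, Fernández-Val and Weidner (2016) show that two-way Poisson regression with strictly exogenous regressors has no asymptotic incidental-parameter bias. Weidner and Zylkin (2021) find such a bias in three-way models. EJW, the closest work, show that fixed-effect estimation remains negligible in the two-way model under infinite variance. These results assume bounded means, and ours do not contradict them. We show that $N$ large cells among $N^2$ bring back the problem of Neyman and Scott (1948).

Second, Yotov (2022) and Heid, Larch, and Yotov (2021) make the case for including domestic flows, and Matschke and Rojas Rodríguez (2025) study their measurement by simulation. Pfaffermayr (2019) studies the downward bias of robust PPML standard errors. Our bias is in the coefficients. It comes from the property, emphasized by Fally (2015), that fitted PPML flows add up to observed output and expenditure.

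Third, fitting the country effects is a matrix-scaling problem (Sinkhorn, 1967). Landa (2020) and Duan, Lyu, and Powell (2026) analyze random matrices through the scaling factors of the mean matrix. Here a single entry can move a country's factors by a nonvanishing amount, so we expand around a random solution computed country by country.

**Organization.** Section 2 sets out the model. Section 3 treats estimation, Section 4 treats inference, and Section 5 concludes. Appendix A contains the proofs. References to EJW use the numbering of their first arXiv version.

## 2 A Gravity Model with Home Bias

### 2.1 Specification

Let $I_{ij}=\mathbf 1\{i=j\}$ and $\eta_{ij}=\varepsilon_{ij}-1$. For $i,j\le N$,

$$
\mu_{ij}=\exp\bigl(x_{ij}'\beta_0+\delta_NI_{ij}+\phi_i^{\rm ex}+\phi_j^{\rm im}\bigr),\qquad
y_{ij}=\begin{cases}\mu_{ij}(1+\eta_{ij}),&i\ne j,\\ \mu_{ii}(1+\sigma\eta_{ii}),&i=j.\end{cases}\tag{1}
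$$

The design is deterministic. The factor $\sigma=\sigma_N\in[0,1]$ allows domestic flows to be less noisy, and $\sigma=1$ is the i.i.d. benchmark. Put

$$D=\exp(\delta_N),\qquad h=D/N,\qquad u=N^{1/\alpha-1}.$$

The ratio of a country's expected domestic sales to its exports is of order $h$. The PPML estimator $(\hat\beta,\hat\delta)$ uses all $N^2$ flows and both sets of country effects.

Write $m_i=\mu_{ii}/D$, $r_i=N^{-1}\sum_{j\ne i}\mu_{ij}$, and $s_i=N^{-1}\sum_{j\ne i}\mu_{ji}$. Let $r_i^{[\alpha]}$ and $s_i^{[\alpha]}$ be the same averages of $\mu^\alpha$. Fit $x_{ij}$ by $f_i+g_j$ using $\mu$-weighted least squares on international pairs. Set $\tilde x_{ij}=x_{ij}-f_i-g_j$ for all pairs, including $i=j$, and let

$$z_i=\tilde x_{ii}-\bar z,\qquad \bar z=\sum_im_i\tilde x_{ii}\Big/\sum_im_i .$$

**Assumption 1 (Gravity with home bias).**

(a) *(Heavy-tailed shock)* The $\varepsilon_{ij}\ge0$ are i.i.d. with mean one, and $t^\alpha\Pr(\varepsilon_{ij}>t)\to c_0\in(0,\infty)$ for some $\alpha\in(1,2)$.

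(b) *(Bounded design)* The $x_{ij}$, $\tilde x_{ij}$, $\phi^{\rm ex}_i$, and $\phi^{\rm im}_j$ are uniformly bounded, and $D$ is bounded away from zero.

(c) *(Design limits)* The empirical distributions of $(\mu_{ij},\tilde x_{ij})_{i\ne j}$ and of $(m_i,r_i,s_i,r_i^{[\alpha]},s_i^{[\alpha]},z_i)_i$ converge weakly, and $N^{-2}\sum_{i\ne j}\mu_{ij}\tilde x_{ij}\tilde x_{ij}'\to H\succ0$.

The substantive change from EJW is that $D$ may grow. Given (b), the weak convergence in (c) always holds along subsequences. By Lemma A.1, there are mean-zero $\alpha$-stable vectors $\mathcal S^{\rm int}$ and $\mathcal S^{\rm dom}$ with

$$
N^{-2/\alpha}\sum_{i\ne j}\mu_{ij}\tilde x_{ij}\eta_{ij}\xrightarrow{d}\mathcal S^{\rm int},\qquad N^{-1/\alpha}\sum_im_iz_i\eta_{ii}\xrightarrow{d}\mathcal S^{\rm dom}.
$$

In this notation, EJW's limit is

$$u^{-2}(\hat\beta-\beta_0)\xrightarrow{d}H^{-1}\mathcal S^{\rm int}.\tag{2}$$

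With $\mathrm B$ the beta function, define the positive weights

$$
p_i=2c_0\,\mathrm B(2-\alpha,2\alpha-2)\,m_i\Bigl(\frac{m_i^2}{r_is_i}\Bigr)^{\alpha-1},
$$

$$
q_i=\alpha c_0\,\mathrm B(2-\alpha,\alpha-1)\Bigl(\frac{m_i}{r_is_i}\Bigr)^{\alpha}\bigl(s_ir_i^{[\alpha]}+r_is_i^{[\alpha]}\bigr).
$$

The two bias vectors are $B_1=\lim N^{-1}\sum_iz_ip_i$ and $B_2=\lim N^{-1}\sum_iz_iq_i$. Up to a positive factor, $B_1$ is the $m$-weighted covariance between $\tilde x_{ii}$ and a power of the country's ratio of domestic to international trade.

### 2.2 A Two-Bloc Example

Half of the countries form bloc $\mathsf A$ and have size $\ell_i=\ell_{\mathsf A}$. The rest have size $\ell_{\mathsf B}\ne\ell_{\mathsf A}$, with $\ell_{\mathsf A}+\ell_{\mathsf B}=2$. Let

$$\mu_{ij}=\ell_i\ell_jD^{I_{ij}},\qquad x_{ij}=\mathbf 1\{i\ne j,\ i,j\in\mathsf A\},\qquad\beta_0=0.\tag{3}$$

The regressor is a trade agreement with no effect. For $D\ge1$, these means are an equilibrium of EJW's structural model. With trade elasticity $\zeta_0$, take trade costs $\tau_{ij}^{\zeta_0}=1/D$ for $i\ne j$, and choose populations and wages so that $L_iW_i^{\zeta_0}=\ell_i$ and $L_iW_i=\sum_j\mu_{ij}$.

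With $\pi=\ell_{\mathsf A}/2$, the additive fit of $x$ tends to $\pi\mathbf 1_{\mathsf A}(i)+\pi\mathbf 1_{\mathsf A}(j)-\pi^2$. Hence $H>0$, and $z_i$ differs between the blocs. In the limit, $p_i/m_i\propto\ell_i^{2\alpha-2}$ and $q_i/m_i\propto\ell_i^{\alpha-1}$. Therefore $B_1\ne0$ and $B_2\ne0$ for every $\alpha\in(1,2)$.

## 3 How Large Can Domestic Flows Be?

### 3.1 Vanishing Home Shares

The mechanism is easiest to see informally, with identical countries and no international noise. To match a country's output and expenditure, PPML multiplies its exports and imports by a factor $a$ and its domestic flow by $a^2$, where $a+ha^2\approx1+h\varepsilon_{ii}$. The domestic residual is proportional to $a-1$, which is concave in the shock and so has negative mean. Concavity matters for shocks of size $h^{-2}$, and heavy tails make such shocks frequent.

The estimation error has four components, of orders

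$$e_1=u^2,\qquad e_2=\sigma hu,\qquad e_3=\sigma^\alpha h^{2\alpha-1},\qquad e_4=(hu)^\alpha .$$

They are international noise, domestic noise, bias from domestic shocks, and bias from international shocks. Let $e_N$ be their sum. Define

$$
\gamma_1=1-\frac{2(\alpha-1)}{\alpha(2\alpha-1)},\qquad \gamma_0=1-\frac{(\alpha-1)(2-\alpha)}{\alpha^2},
$$

$$
(\underline\gamma,\overline\gamma)=\begin{cases}(\gamma_1,\gamma_1),&\alpha\le3/2,\\[2pt] \bigl(1/\alpha,\ 1-1/(2\alpha)\bigr),&\alpha>3/2.\end{cases}
$$

We write $a\ll b$ for $a=o(b)$.

**Theorem 1 (Expansion and exact thresholds).** *Suppose Assumption 1 holds and $D\ll N$. The PPML estimator exists with probability approaching one, and the following hold.*

*(i) (Expansion) There is a mean-zero function $Z_N=O_p(e_2)$ of the domestic shocks such that*

$$
H(\hat\beta-\beta_0)=N^{-2}\sum_{i\ne j}\mu_{ij}\tilde x_{ij}\eta_{ij}+Z_N-e_3B_1+e_4B_2+o_p(e_N).\tag{4}
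$$

*(ii) (Slopes) Let $\sigma=1$.*

- *If $D\ll N^{\underline\gamma}$, then (2) holds. When $B_1\ne0$, this condition is also necessary.*
- *If $\alpha>3/2$ and $N^{\underline\gamma}\ll D\ll N^{\overline\gamma}$, then $(hu)^{-1}(\hat\beta-\beta_0)\xrightarrow{d}H^{-1}\mathcal S^{\rm dom}$.*
- *If $D\gg N^{\overline\gamma}$, then $h^{1-2\alpha}(\hat\beta-\beta_0)\xrightarrow{p}-H^{-1}B_1$.*

*(iii) (Home bias) Let $\sigma=1$. Then $\hat\delta-\delta_N=O_p(u+h^{2\alpha-2})$. If $D\gg N^{1-1/(2\alpha)}$, then*

$$h^{2-2\alpha}(\hat\delta-\delta_N)\xrightarrow{p}-\lim\frac{\sum_ip_i}{\sum_im_i}<0 .$$

*(iv) (Less noisy domestic flows) Let $\sigma^\alpha D^{\alpha-1}\to\nu\in[0,\infty)$ and $B_2\ne\nu B_1$. Then (2) holds if and only if $D\ll N^{\gamma_0}$. If $D\gg N^{\gamma_0}$, then*

$$(hu)^{-\alpha}(\hat\beta-\beta_0)\xrightarrow{p}H^{-1}(B_2-\nu B_1).$$

**Table 1: Threshold Exponents**

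| $\alpha$ | $\underline\gamma$ | $\overline\gamma$ | $\gamma_0$ |
|---|---|---|---|
| 1.2 | 0.762 | 0.762 | 0.889 |
| 1.5 | 0.667 | 0.667 | 0.889 |
| 1.8 | 0.556 | 0.722 | 0.951 |

All three exponents are below one for every $\alpha\in(1,2)$, so the breakdown occurs while home shares still tend to zero. Part (iii) needs no nondegeneracy condition. Above its threshold, PPML understates home bias in every design.

Part (iv) addresses the objection that a domestic flow aggregates many firms. In EJW's firm-level model (their Appendix A.3), having $D$ times as many firms scales the shock by $D^{1/\alpha-1}$, which corresponds to $\nu=1$. The case $\sigma=0$ is also covered. A bias remains because a very large export shock raises a country's exporter factor, and the domestic cell then pushes its importer factor toward zero, where the response saturates.

### 3.2 Nonvanishing Home Shares

The next result needs no condition on the tail.

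**Theorem 2 (Inconsistency).** *Suppose Assumption 1(b) holds, $D\asymp N$, $\sigma=1$, and $\mu_{ij}=\mu_{ji}$. Let the shocks be i.i.d. from any fixed nonnegative, nondegenerate law with mean one. There is $c>0$ such that, with probability approaching one, every solution of the PPML first-order conditions satisfies*

$$\|\hat\beta-\beta_0\|+|\hat\delta-\delta_N|\ge c .$$

Two examples show that the error can be large and that it reaches the slopes. For $h,\lambda>0$, let $a(h,\lambda)$ be the positive random root of

$$a+h\lambda a^2=1+h\varepsilon .$$

Its mean decreases continuously from $1+h$ to $0$ as $\lambda$ grows. Let $\Lambda(h)$ be the unique $\lambda$ with $\mathbb E\,a(h,\lambda)=1$.

**Proposition 1 (Two examples).** *Let $D=hN$ with $h>0$ fixed, and let $\sigma=1$. Let the shocks be i.i.d., strictly positive, and nondegenerate, with mean one.*

*(i) With identical countries and no regressor other than the internal-trade dummy, $\exp(\hat\delta-\delta_N)\xrightarrow{p}\Lambda(h)<1$. Moreover, $\Lambda(h)\to(\mathbb E\sqrt\varepsilon)^2$ as $h\to\infty$.*

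*(ii) In design (3), where $\beta_0=0$, there is $c>0$ with $\Pr(|\hat\beta|\ge c)\to1$.*

For a unit-mean Pareto shock, $(\mathbb E\sqrt\varepsilon)^2=1-(2\alpha-1)^{-2}$. In a nearly closed economy, the estimated multiplier therefore tends to about 75 percent of $D$ at $\alpha=1.5$ and 49 percent at $\alpha=1.2$.

## 4 Sandwich and Bootstrap Inference

Fix a slope coordinate $k$. Let $\widehat{\rm se}$ be its heteroskedasticity-robust (HC0) standard error, and put $T_N=(\hat\beta_k-\beta_{0,k})/\widehat{\rm se}$.

EJW's bootstrap draws $G$ countries without replacement and refits PPML on the flows among them, here including domestic flows. It records $T^*=(\hat\beta_k^*-\hat\beta_k)/\widehat{\rm se}^*$ over $M$ independent draws. The level $1-\tau$ interval covers $\beta_{0,k}$ exactly when $T_N$ lies between the empirical $\tau/2$ and $1-\tau/2$ quantiles of $T^*$.

Let $J^{\rm int}$ and $J^{\rm dom}$ be the self-normalized limits of Lemma A.1 for the weights $[H^{-1}\mu_{ij}\tilde x_{ij}]_k$ and $[H^{-1}m_iz_i]_k$, respectively.

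**Theorem 3 (Coverage).** *Suppose Assumption 1 holds and $D\ll N$.*

*(i) (Sandwich) In either case of Theorem 1 where the rescaled slope error converges to a constant vector, suppose its $k$-th coordinate is nonzero. Then $|T_N|\xrightarrow{p}\infty$, so sandwich coverage tends to zero.*

*For the remaining parts, let $\sigma=1$, $G\to\infty$, $G\ll N$, and $M\to\infty$.*

*(ii) (Validity) If $D\ll G^{\underline\gamma}$, bootstrap coverage tends to $1-\tau$.*

*(iii) (Intermediate range) Let $[H^{-1}B_1]_k\ne0$, $\alpha>3/2$, and $G^{\underline\gamma}\ll D\ll G^{\overline\gamma}$. The bootstrap distribution converges in probability to the law of $J^{\rm dom}$. If $D\gg N^{\underline\gamma}$, coverage tends to $1-\tau$. If $D\ll N^{\underline\gamma}$, the limit of $T_N$ is instead $J^{\rm int}$.*

*(iv) (Failure) If $[H^{-1}B_1]_k\ne0$ and $G^{\overline\gamma}\ll D\ll G$, bootstrap coverage tends to zero.*

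For example, take design (3) with $\alpha=3/2$, $D=\sqrt N$, and EJW's default $G=\lfloor N^{0.7}\rfloor$. The full-sample estimator satisfies (2). Yet $G^{\overline\gamma}\asymp N^{7/15}\ll D$, so the bootstrap interval misses the true coefficient with probability tending to one.

**Remark 1 (A repair).** Let $\sigma=1$ and $D\asymp N$, and divide every domestic flow by $N$ before estimation. Under Assumption 1, the new data follow (1) with bounded $D$. Theorems 1 and 3 then give the limit (2), valid bootstrap intervals for the slopes, and $\hat\delta+\log N-\delta_N=O_p(u)$. The cost is that fitted flows no longer add up to observed output and expenditure.

## 5 Conclusion

EJW's bound on domestic flows can be relaxed by a polynomial factor, which Theorem 1 identifies exactly. It cannot be relaxed far enough to allow nonvanishing home shares: with i.i.d. shocks and symmetric means, PPML is then inconsistent.

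The results are asymptotic and do not measure the bias in any dataset. We have not analyzed the bootstrap when $G=O(D)$, or asymmetric designs when $D\asymp N$.

## Appendix A. Proofs

### A.1 Notation and Proof of Theorem 1

**Notation.** The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. We write w.p.a.1 for "with probability approaching one."

An array is *additive* if $A_{ij}=f_i+g_j$ for all $i,j$. Taking $g$ to have mean zero gives $|f_i|,|g_j|\le2\|A\|_\infty$ and $N^{-2}\sum A_{ij}^2=N^{-1}\sum(f_i^2+g_i^2)$.

Scaled exports, imports, and domestic sales are

$$R_i=N^{-1}\sum_{j\ne i}y_{ij},\qquad S_i=N^{-1}\sum_{j\ne i}y_{ji},\qquad Y_i=y_{ii}/N.$$

Their deviations from their means are $U_i=R_i-r_i$, $V_i=S_i-s_i$, and $W_i=\sigma hm_i\eta_{ii}$. For each $i$ these three variables are independent, and each family is independent across $i$. All $R_i$ and $S_i$ are positive w.p.a.1.

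For $R,S,Y\ge0$ and $\kappa>0$, let $\rho(R,S,Y)$ be the unique root in $[-\min(R,S),Y]$ of

$$\rho+\kappa(R+\rho)(S+\rho)=Y.\tag{A.1}$$

For country $i$, take $\kappa=\kappa_i=hm_i/(r_is_i)$, so that $\rho(r_i,s_i,hm_i)=0$. Define

$$\rho_i=\rho(R_i,S_i,Y_i),\quad a_i=\frac{R_i+\rho_i}{r_i},\quad b_i=\frac{S_i+\rho_i}{s_i},\quad\check\mu_{ij}=\mu_{ij}a_ib_j .$$

Then $a_i,b_i>0$ w.p.a.1, and $y_{ii}-\check\mu_{ii}=N\rho_i$. The separate effects of the three deviations are

$$F_i^0=\rho(r_i,s_i,Y_i),\qquad F_i^1=\rho(R_i,s_i,hm_i),\qquad F_i^2=\rho(r_i,S_i,hm_i).$$

Finally, let $\chi_i=1+\kappa_i(r_i+s_i)$, $\bar m=N^{-1}\sum m_i$, $\bar\rho=N^{-1}\sum\rho_i$, and

$$\bar e=(e_1+e_2)\log N+e_3+e_4,\qquad e_2^\circ=\min\{e_2,\ \sigma^{\alpha/2}h^{\alpha-1}N^{-1/2}\}.$$

When $h\to0$,

$$\bar e=o(u+h),\qquad (u+h)\bar e=o(e_N).\tag{A.2}$$

Only the term $h(e_1+e_2)\log N$ needs comment. It is $o(e_N)$ if $h\le\log^{-2}N$. Otherwise put $t=\max(\sigma,u)$, and use $e_1+e_2\le2t^\alpha u^{2-\alpha}$ and $e_3+e_4\ge t^\alpha\log^{-6}N$.

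**Proof of Theorem 1.** We linearize the first-order conditions at $\check\mu$ (Steps 1–3), bound the nonlinear remainder (Step 4), and compare the four rates (Step 5).

Write $\langle A,A'\rangle=N^{-2}\sum\check\mu_{ij}A_{ij}A'_{ij}$. Let $X_{ij}=\tilde x_{ij}$ for $i\ne j$ and $X_{ii}=z_i$. Let $\mathcal M$ be the span of the additive arrays, $I$, and the coordinates of $X$. Denote by $\Pi_0$ and $\Pi$ the orthogonal projections onto the additive arrays and onto $\mathcal M$. By Lemma A.3, $\Pi_0$ is bounded in the supremum norm.

*Step 1: The Gram matrix.* We have $\sum_{j\ne i}\mu_{ij}\tilde x_{ij}=0$, and likewise for columns. Hence

$$\sum_j\check\mu_{ij}X_{ij}=a_i\sum_{j\ne i}\mu_{ij}\tilde x_{ij}(b_j-1)+\check\mu_{ii}z_i .$$

Lemma A.4(iii) then gives, uniformly over additive $A$,

$$\|\langle X,A\rangle\|\le O_p(\bar e+h)\|A\|_\infty,\qquad|\langle I,A\rangle|\le O_p(h)\|A\|_\infty.\tag{A.3}$$

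Let $A$ be $\Pi_0I$ or a coordinate of $\Pi_0X$. It is bounded, and (A.3) gives $\langle A,A\rangle=o_p(1)$. By Lemma A.4(iii), its components satisfy $N^{-1}\sum(f_i^2+g_i^2)=o_p(1)$, and therefore $\langle I,A\rangle=o_p(h)$.

Put $\check X=X-\Pi_0X$ and $\check I=I-\Pi_0I$. Using the same lemma and $\sum m_iz_i=0$,

$$\langle\check X,\check X'\rangle=H+o_p(1),\qquad\langle\check X,\check I\rangle=o_p(h),\qquad\langle\check I,\check I\rangle=h(\bar m+o_p(1)).\tag{A.4}$$

*Step 2: The projection.* For any array $A$, write $\Pi A=\Pi_0A+\check X'\Delta(A)+\check I\lambda(A)$. Inverting (A.4) gives

$$
\begin{aligned}
\Delta(A)&=(H^{-1}+o_p(1))\langle\check X,A\rangle+o_p(1)\langle\check I,A\rangle,\\
\lambda(A)&=(\bar m^{-1}+o_p(1))\,h^{-1}\langle\check I,A\rangle+o_p(1)\langle\check X,A\rangle,
\end{aligned}\tag{A.5}
$$

where the $o_p(1)$ terms do not depend on $A$. Since $\langle\check I,A\rangle=\langle I,A-\Pi_0A\rangle$, w.p.a.1 all arrays $A$ satisfy

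$$\|\Pi A\|_\infty+|\lambda(A)|\le C\|A\|_\infty,\qquad\|\Delta(A)\|\le C\langle1,|A|\rangle.\tag{A.6}$$

*Step 3: The scores.* Lemmas A.2 and A.4(i)–(ii) show that, for bounded deterministic $w_i$,

$$
N^{-1}\sum_iw_i\rho_i=Z_N(w)+N^{-1}\sum_iw_i(e_4q_i-e_3p_i)+o(e_3+e_4)+O_p\bigl(h(e_1+e_2)\bigr),\tag{A.7}
$$

where $Z_N(w)=N^{-1}\sum w_i(F_i^0-\mathbb EF_i^0)=O_p(e_2)$. Set $Z_N=Z_N(z)$. Taking $w_i=1$ shows that $\bar\rho=O_p(e_N)$ and $\bar\rho=o_p(h)$.

Let $\xi_{ij}=y_{ij}/\check\mu_{ij}-1$. By construction,

$$\sum_j\check\mu_{ij}\xi_{ij}=-a_i\sum_{j\ne i}\mu_{ij}(b_j-1),$$

and similarly for columns. Lemmas A.3(i) and A.4(iii) yield $\|\Pi_0\xi\|_\infty=O_p(\bar e)$. The orthogonality of $\tilde x$ gives the identity

$$
\langle X,\xi\rangle=N^{-2}\sum_{i\ne j}\mu_{ij}\tilde x_{ij}\eta_{ij}+N^{-1}\sum_iz_i\rho_i-N^{-2}\sum_{i\ne j}\mu_{ij}\tilde x_{ij}(a_i-1)(b_j-1).
$$

The last term is $O_p((u+h)\bar e)$ by Lemma A.4(iii). So is $\langle X,\Pi_0\xi\rangle$, by (A.3). Also, $\langle\check I,\xi\rangle=\bar\rho+O_p(h\bar e)$. By (A.2), (A.5), and (A.7), the vector $H\Delta(\xi)$ equals the right side of (4), and

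$$\lambda(\xi)=(1+o_p(1))\,\bar\rho/(h\bar m)+O_p(\bar e).\tag{A.8}$$

Consequently $v^0=\Pi\xi$ satisfies

$$\|v^0\|_\infty=O_p(|\bar\rho|/h+\bar e)=o_p(1),\qquad\langle v^0,v^0\rangle=O_p(\bar\rho^2/h+\bar e^2)=o_p(e_N).$$

*Step 4: The exact solution.* For $v\in\mathcal M$, the array $\hat\mu=\check\mu\exp(v)$ solves the PPML first-order conditions if and only if

$$v=v^0-\Pi(\exp(v)-1-v).$$

By (A.6), w.p.a.1 the right side is a contraction of the ball $\|v\|_\infty\le2\|v^0\|_\infty$ in $\mathcal M$. The Poisson objective is strictly concave in the linear predictor, so the fixed point is the unique PPML fit.

The first-order conditions imply $\langle v,v\rangle\le2\langle v,\exp(v)-1\rangle=2\langle v,v^0\rangle$. Hence $\langle v,v\rangle\le4\langle v^0,v^0\rangle$. By (A.6),

$$\Delta(v)-\Delta(\xi)=o_p(e_N),\qquad\lambda(v)-\lambda(\xi)=O_p(\|v^0\|_\infty^2).$$

Because $\log(\check\mu/\mu)$ is additive, $\hat\beta-\beta_0=\Delta(v)$ and $\hat\delta-\delta_N=\lambda(v)-\bar z'\Delta(v)$. This proves (i), and shows that (A.8) also holds for $\hat\delta-\delta_N$.

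*Step 5: Comparing rates.* Let $\sigma=1$. Then $e_4\ll e_2$, and

$$
\frac{e_2}{e_1}=\frac D{N^{1/\alpha}},\qquad\frac{e_3}{e_1}=\Bigl(\frac D{N^{\gamma_1}}\Bigr)^{2\alpha-1},\qquad\frac{e_3}{e_2}=(Nh^{2\alpha})^{1-1/\alpha}.
$$

Direct comparison gives $\underline\gamma=\min\{\gamma_1,1/\alpha\}$ and $\overline\gamma=\max\{\gamma_1,1-1/(2\alpha)\}$. The three cases of (ii) are therefore $e_N\sim e_1$, $e_N\sim e_2$, and $e_N\sim e_3$.

Suppose $Nh^{2\alpha}\to0$. By (A.1), $\chi_iF_i^0=W_i-\kappa_i(F_i^0)^2$. The average of the quadratic terms is $O_p(h^3N^{2/\alpha-1})=o_p(e_2)$, and their means are $O(e_3)=o(e_2)$. Since $\chi_i=1+O(h)$,

$$Z_N=N^{-1}\sum_iz_iW_i+o_p(e_2).\tag{A.9}$$

The three limits now follow from (4).

For necessity, suppose (2) holds. Pass to a subsequence along which $e_j/e_N\to c_j$ for each $j$ and $Z_N/e_N\xrightarrow{d}Z$. Lemma A.2(i) gives uniform integrability, so $\mathbb EZ=0$. By (4), $c_1\mathcal S^{\rm int}$ has the same law as $c_1\mathcal S^{\rm int}+Z-c_3B_1$, with $Z$ independent of $\mathcal S^{\rm int}$.

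Taking means gives $c_3=0$. Stable characteristic functions do not vanish, so $Z=0$. If $c_2>0$, then (A.9) applies and gives $Z=c_2\mathcal S^{\rm dom}$ in law, which is nondegenerate because $B_1\ne0$. Hence $c_2=0$ and $e_N\sim e_1$. This proves (ii).

For (iii), use (A.7) and (A.8), noting that $\bar e=o(u+h^{2\alpha-2})$ because $hu\log N\le h^2+u^2\log^2N$.

For (iv), we have $e_3/e_4\to\nu$, $e_2=O(h^{1/\alpha}e_1)$, and $e_4/e_1=(D/N^{\gamma_0})^\alpha$. Both claims follow from (4). ∎

### A.2 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Write $\theta=(\beta,\delta)$, let $\theta_0$ be the truth, and restrict attention to $\|\theta-\theta_0\|\le1$. A *margin vector* $\mathbf m$ lists positive row and column sums, divided by $N$, with equal totals.

A positive matrix has a unique diagonal rescaling with any such margins (Sinkhorn, 1967). Let $\omega(\theta,\mathbf m)$ be this rescaling of $\exp(x_{ij}'\beta+\delta I_{ij})$. It is smooth by the implicit function theorem. Define fitted international trade by

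$$\mathcal T(\theta,\mathbf m)=N^{-2}\sum_{i\ne j}\omega_{ij}(\theta,\mathbf m).$$

Let $\mathbf m^0$ and $\mathbf m^y$ be the margins of $\mu$ and $y$. Put $\mathcal T_0=\mathcal T(\theta_0,\mathbf m^0)\ge c$. The first-order conditions for the country effects and for $\delta$ require

$$\mathcal T(\hat\theta,\mathbf m^y)=N^{-2}\sum_{i\ne j}y_{ij}=\mathcal T_0+o_p(1).\tag{A.10}$$

*Step 1: Lipschitz bounds.* Let $\Pi_0$ now use the weights $\omega$, and write $\Pi_0(1-I)=f_i+g_j$. At fixed $\theta$, the differential $d\log\omega$ is additive. Therefore

$$d\mathcal T=N^{-1}\sum_i\bigl(f_i\,d\mathbf m_i^{\rm row}+g_i\,d\mathbf m_i^{\rm col}\bigr).$$

At fixed $\mathbf m$, $d\log\omega$ is the residual of $x'd\beta+I\,d\delta$ from $\Pi_0$. By Lemma A.3(ii), $\mathcal T$ is $C$-Lipschitz in $N^{-1}\|\mathbf m\|_1$. It is also $C$-Lipschitz in $\theta$ whenever $N^{-1}\|\mathbf m\|_1\le C$.

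*Step 2: Monotonicity.* At $\theta_0$ and equal row and column margins, $\omega$ is symmetric by uniqueness. We can then write $\Pi_0I=\varphi_i+\varphi_j$, where

$$\omega_{ii}(1-2\varphi_i)=\sum_{j\ne i}\omega_{ij}(\varphi_i+\varphi_j).$$

Choose $i$ to maximize $|\varphi_i|$. If $\varphi_i\le0$, the left side is positive and the right side is not. So $\varphi_i>0$, the right side is nonnegative, and $\varphi_i\le1/2$.

Thus we may take $f_j=g_j=1/2-\varphi_j\ge0$ for all $j$. It follows that $\mathcal T(\theta_0,\cdot)$ is nondecreasing on symmetric margins. It is also homogeneous of degree one.

*Step 3: An approximate fit.* Given $\bar a\in[0,C_1]^N$, let $a_i>0$ now solve

$$a_iN^{-1}\sum_{j\ne i}\mu_{ij}\bar a_j+hm_ia_i^2=r_i+hm_i\varepsilon_{ii}.\tag{A.11}$$

Then $\mathbb Ea_i^2\le1+r_i/(hm_i)\le C_1^2$ for a large constant $C_1$. Brouwer's theorem provides $\bar a$ with $\mathbb Ea_i=\bar a_i$ for all $i$.

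The $a_i$ are independent. The derivative of $a_i$ in $\varepsilon_{ii}$ is bounded below on compact sets, uniformly in $i$ and $N$. Nondegeneracy of the shock therefore gives $\operatorname{Var}(a_i)\ge c$.

The $i$-th margin of $(\mu_{ij}a_ia_j)$ differs from $r_i+Y_i$ by $a_iN^{-1}\sum_{j\ne i}\mu_{ij}(a_j-\bar a_j)$. This has mean absolute value $O(N^{-1/2})$. Truncating the shocks shows that $\max_i\mathbb E(|U_i|+|V_i|)\to0$. By Step 1,

$$\mathcal T(\theta_0,\mathbf m^y)=N^{-2}\sum_{i\ne j}\mu_{ij}a_ia_j+o_p(1)=\mathcal T(\theta_0,\mathbf m^1)+o_p(1),$$

where $\mathbf m^1$ is the margin vector of $(\mu_{ij}\bar a_i\bar a_j)$.

*Step 4: Fitted trade falls short.* Taking expectations in (A.11),

$$\mathbf m_i^1=\mathbf m_i^0-hm_i\operatorname{Var}(a_i)\le(1-c)\,\mathbf m_i^0 .$$

Steps 1 and 2 now give, uniformly in $\theta$,

$$\mathcal T(\theta,\mathbf m^y)\le(1-c)\mathcal T_0+C\|\theta-\theta_0\|+o_p(1).$$

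This rules out (A.10) in a fixed neighborhood of $\theta_0$. ∎

**Proof of Proposition 1.**

*Step 1: Properties of $\Lambda$.* At $\lambda=\Lambda(h)$, taking expectations in the defining equation gives $\Lambda(h)=1/(1+\operatorname{Var}a)<1$. That equation can be rewritten as

$$(a-1)\{1/h+\lambda(a+1)\}=\varepsilon-\lambda .$$

At fixed $\lambda$, it shows that $|a-1|$ is strictly increasing in $h$ unless $\varepsilon=\lambda$. Two different values of $h$ with the same $\Lambda$ would thus have different variances, which is impossible. Hence $\Lambda$ is one-to-one.

Also, $|\sqrt\lambda\,a-\sqrt\varepsilon|\le\sqrt{|1-a|/h}$. Taking expectations gives $|\sqrt{\Lambda(h)}-\mathbb E\sqrt\varepsilon|\le\sqrt{2/h}$.

*Step 2: Limits of the fit.* Treat (i) as a single bloc with $\ell_i=1$ and $\hat\beta=0$. The estimator exists because all flows are positive. Three laws of large numbers hold in probability:

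- $N^{-1}\sum_i(|R_i-\ell_i|+|S_i-\ell_i|)\to0$.
- In each bloc, the empirical law of $\varepsilon_{ii}$ converges weakly, together with its first moment.
- In (ii), $N^{-2}\sum x_{ij}y_{ij}\to\ell_{\mathsf A}^2/4$.

Consider any deterministic sequence of datasets with these properties and with $\hat\beta\to0$. It suffices to show that $\exp(\hat\delta-\delta_N)\to\Lambda(h)$ in (i), and that no such sequence exists in (ii). Pass to a subsequence with $\lambda_N=\exp(\hat\delta-\delta_N)\to\lambda\in[0,\infty]$.

Write $\hat\mu_{ij}=(1+o(1))P_iQ_j$ for $i\ne j$, and $\hat\mu_{ii}=hN\lambda_NP_iQ_i$. Let $\hat\rho_i=(y_{ii}-\hat\mu_{ii})/N$. Fitted exports and imports equal $N(R_i+\hat\rho_i)$ and $N(S_i+\hat\rho_i)$. They are $o(N^2)$ uniformly in $i$, while total fitted trade is asymptotic to $N^2$.

Hence $(\sum_{j\ne i}P_j)(\sum_{j\ne i}Q_j)\ge cN^2$. It follows that $\max P_i/\sum P_j\to0$ and $\max Q_i/\sum Q_j\to0$. Uniformly in $i\ne j$, therefore,

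$$\hat\mu_{ij}\sim(R_i+\hat\rho_i)(S_j+\hat\rho_j),$$

and $\hat\rho_i$ solves (A.1) with $\kappa=h\lambda_N(1+o(1))$.

The root of (A.1) is monotone in $\kappa$, and it is 1-Lipschitz in each of $R,S,Y$ by (A.12) below. So the average of $\hat\rho_i$ over a bloc with country size $\ell$ tends to

$$\rho^\infty_\ell=\ell\{\mathbb E\,a(h\ell,\lambda)-1\},$$

with the limiting values of $a$ used at $\lambda=0$ and $\lambda=\infty$.

*Step 3: The remaining first-order conditions.* The condition for $\delta$ is $\sum\hat\rho_i=0$. In (i) it gives $\lambda=\Lambda(h)$.

In (ii), the condition for $\beta$ gives $(\ell_{\mathsf A}+\rho^\infty_{\ell_{\mathsf A}})^2=\ell_{\mathsf A}^2$, with a nonnegative base on the left. Both bloc averages therefore vanish. Then $\Lambda(h\ell_{\mathsf A})=\lambda=\Lambda(h\ell_{\mathsf B})$, contradicting Step 1. ∎

### A.3 Proof of Theorem 3

*Step 1: The full sample.* In the cases covered by (i), $e_1+e_2\ll e_N$. Lemma A.5(i) gives $\widehat{\rm se}=o_p(e_N)$, which proves (i).

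From now on let $\sigma=1$. By (4), (A.9), and Lemmas A.1 and A.5(ii), $T_N\xrightarrow{d}J^{\rm int}$ if $e_N\sim e_1$. Likewise, $T_N\xrightarrow{d}J^{\rm dom}$ if $e_N\sim e_2$ and $[H^{-1}B_1]_k\ne0$. In both cases $\widehat{\rm se}/e_N$ converges in distribution to a strictly positive variable.

*Step 2: Subnetworks.* A subnetwork follows (1) with $G$ countries and the same $D$. EJW's Lemma A.15 states that, for a bounded design and a uniform draw, the subnetwork's residualized regressors differ from $\tilde x_{ij}$ by $O_p(\sqrt{\log G/G})$, uniformly over sampled pairs $i\ne j$. The difference is additive, so the bound extends to $i=j$.

Hoeffding's (1963) inequality for sampling without replacement gives the same uniform bound for $r_i,s_i,r_i^{[\alpha]},s_i^{[\alpha]}$. Averages of bounded quantities over sampled countries or pairs have variance $O(1/G)$. Thus Assumption 1 holds, with the same limits, along draws in sets of probability tending to one.

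Theorem 1, Lemma A.5, and Step 1 therefore apply to the subnetwork when $D\ll G$. At fixed $D$, each of the four rates is a negative power of the number of countries. Hence $e_N\ll e_G$.

*Step 3: Parts (ii) and (iii).* In these parts $(\hat\beta_k-\beta_{0,k})/\widehat{\rm se}^*=o_p(1)$, so we may center $T^*$ at the truth. Its limit is $J^{\rm int}$ in (ii) and $J^{\rm dom}$ in (iii).

Disjoint sets of countries have independent data. The blocking argument of Politis and Romano (1994), as in EJW's Lemma A.18, bounds the variance of the distribution function averaged over all $G$-subsets by $1/(4\lfloor N/G\rfloor)$. Simulation adds at most $1/(4M)$. The limit laws are continuous, so the bootstrap distribution function converges uniformly in probability. Comparing its limit with that of $T_N$ proves (ii) and (iii).

*Step 4: Part (iv).* Hold $D$ at its full-sample value and define

$$\Upsilon(n)=\min\bigl\{D^{2\alpha-1}n^{3-2\alpha-2/\alpha},\ D^\alpha n^{1/2-\alpha}\bigr\}.$$

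If $Nh^{2\alpha}\le1$, then $e_N\asymp e_1+e_2^\circ$. Otherwise $e_2\le e_3$ and $e_3/(e_1+e_2^\circ)\asymp\Upsilon(N)$. Lemma A.5(iii) therefore gives $T_N=O_p(1+\Upsilon(N))$.

In the subnetwork the bias dominates, and $\Upsilon(G)\to\infty$. Since $e_N\ll e_G$,

$$\hat\beta_k^*-\hat\beta_k=-(D/G)^{2\alpha-1}\bigl([H^{-1}B_1]_k+o_p(1)\bigr).$$

So $T^*$ has a deterministic sign w.p.a.1, say positive, and $\Upsilon(G)/T^*=O_p(1)$.

Both exponents of $n$ in $\Upsilon$ are below $-1/2$. Hence $1+\Upsilon(N)\ll\Upsilon(G)$, and $\Pr(T^*\le T_N)\to0$. By Markov's inequality, the fraction of replications at or below $T_N$ tends to zero in probability. The lower bootstrap quantile thus exceeds $T_N$ w.p.a.1. The case of a negative sign is symmetric. ∎

### A.4 Technical Lemmas

The first lemma is quoted from EJW (Steps 2 and 5 of the proof of their Theorem 1, and their Lemma A.17). The self-normalized limit goes back to Logan, Mallows, Rice, and Shepp (1973).

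**Lemma A.1 (Weighted stable limit).** *Let $\eta_1,\dots,\eta_n$ be centered shocks as in Assumption 1(a). Let $w_1,\dots,w_n$ be bounded deterministic vectors whose empirical distribution converges. Then $(n^{-1/\alpha}\sum w_l\eta_l,\ n^{-2/\alpha}\sum w_lw_l'\eta_l^2)$ converges in distribution, and the first limit is $\alpha$-stable with mean zero. If the limiting law of the weights is not concentrated at zero, that limit is nondegenerate. For scalar weights, the second limit is then almost surely positive, and the limit of $\sum w_l\eta_l/(\sum w_l^2\eta_l^2)^{1/2}$ has a continuous distribution function.*

**Lemma A.2 (Heavy-tailed sums).** *Let $\xi_1,\dots,\xi_n$ be independent, with $\Pr(|\xi_l|>t)\le Ct^{-\alpha}$ for all $t>0$.*

*(i) For bounded deterministic weights, $\Pr(|\sum w_l(\xi_l-\mathbb E\xi_l)|>tn^{1/\alpha})\le Ct^{-\alpha}$.*

*(ii) The largest in absolute value of $n$ such sums, with uniformly bounded weights, is $O_p(n^{1/\alpha}\log n)$.*

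*(iii) $\sum\xi_l^2=O_p(n^{2/\alpha})$. If each $\zeta_l\ge0$ is independent of $\xi_l$ and $\max_l\mathbb E\zeta_l\to0$, then $\sum\xi_l^2\zeta_l=o_p(n^{2/\alpha})$.*

*Proof.* Truncate at $L=tn^{1/\alpha}$, with $t$ large. Truncation changes some term with probability at most $Ct^{-\alpha}$. It shifts the means by at most $Ct^{-\alpha}L$ in total. The truncated second moments sum to at most $Ct^{-\alpha}L^2$. The three claims follow from the inequalities of Chebyshev, Bernstein, and Markov, respectively. ∎

By (i), the families $U_i/u$ and $V_i/u$ themselves satisfy the hypothesis of this lemma.

The next lemma extends EJW's bound for two-way fits (their Lemma A.2) to diagonal weights of arbitrary size.

**Lemma A.3 (Two-way fits with a large diagonal).** *Let $a_i,b_j>0$. Suppose $\omega_{ij}\ge ca_ib_j$ for all $i,j$, and $\omega_{ij}\le Ca_ib_j$ for $i\ne j$. Let $\Pi_0$ be the $\omega$-weighted projection onto additive arrays.*

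*(i) If $|\sum_j\omega_{ij}\xi_{ij}|\le\epsilon a_i\sum_jb_j$ for all $i$, and $|\sum_i\omega_{ij}\xi_{ij}|\le\epsilon b_j\sum_ia_i$ for all $j$, then $\|\Pi_0\xi\|_\infty\le6\epsilon/c$.*

*(ii) $\|\Pi_0\xi\|_\infty\le(1+12C/c)\|\xi\|_\infty$ for every $\xi$.*

*Proof.* Rescale so that $\sum a_i=\sum b_j=1$. Write $\Pi_0\xi=f_i-g_j$, $\bar f=\sum a_if_i$, and $\bar g=\sum b_jg_j$. Let $L$ be the range of the $2N$ numbers $f_i,g_j$.

If the largest is $f_i$, all terms of $\sum_j\omega_{ij}(f_i-g_j)$ are nonnegative. The normal equation for row $i$ then gives $c(f_i-\bar g)\le\epsilon$. The same argument applies if the largest is some $g_j$, and to the smallest. Hence $L\le|\bar f-\bar g|+2\epsilon/c$.

Shift all the numbers so that the smallest is zero. Then

$$c(\bar f-\bar g)^2\le\sum\omega_{ij}(f_i-g_j)^2=\sum\omega_{ij}\xi_{ij}(f_i-g_j)\le2\epsilon L .$$

The two inequalities give $L\le6\epsilon/c$, proving (i). For (ii), write $\xi_{ij}=\xi_{ii}+(\xi_{ij}-\xi_{ii})$. The first array is additive. The second vanishes on the diagonal and satisfies (i) with $\epsilon=2C\|\xi\|_\infty$. ∎

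For the last two lemmas, put

$$\zeta_i=\min\{1,h(1+S_i+Y_i)\},\qquad\zeta_i'=\min\{1,h(1+R_i+Y_i)\}.$$

Both have mean $O(h)$. The first is independent of country $i$'s export shocks, and the second is independent of its import shocks.

**Lemma A.4 (Country-level estimates).** *Suppose Assumption 1 holds and $h\to0$.*

*(i) $|F_i^0|\le|W_i|$, $|F_i^1|\le Ch|U_i|$, $|F_i^2|\le Ch|V_i|$, and*

$$\mathbb E|\rho_i-F_i^0-F_i^1-F_i^2|\le Ch(e_1+e_2).$$

*(ii) Uniformly in $i$,*

$$\mathbb EF_i^0=-e_3(p_i+o(1)),\qquad\mathbb E(F_i^0)^2\le Ce_3/h,\qquad\mathbb E(F_i^1+F_i^2)=e_4(q_i+o(1)).$$

*(iii) $N^{-1}\sum(|a_i-1|+|b_i-1|)=O_p(u+h)$ and $N^{-1}\sum|a_ib_i-1|=o_p(1)$. For any bounded deterministic array $w$,*

$$\max_i\Bigl|N^{-1}\sum_jw_{ij}(b_j-1)\Bigr|=O_p(\bar e),$$

*and likewise with $a$ in place of $b$.*

*(iv) $\|U\|_2+\|V\|_2=O_p(Ne_1)$, $\|F^0\|_2=O_p(Ne_2^\circ)$, and $\|\rho-F^0\|_2=o_p(Ne_1)$.*

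*Proof.* We drop the index $i$ where possible.

(i) Differentiating (A.1),

$$\nabla\rho=\frac{\bigl(-\kappa(S+\rho),\,-\kappa(R+\rho),\,1\bigr)}{1+\kappa(R+\rho)+\kappa(S+\rho)}.\tag{A.12}$$

All first derivatives are at most one in absolute value. Hence all second derivatives are at most $C\kappa$ in absolute value. The three pointwise bounds follow from (A.12) and $\rho\le Y$. Integrating the mixed derivatives bounds the remainder by $C\kappa(|UV|+|UW|+|VW|)$. Now use independence, $\mathbb E(|U|+|V|)\le Cu$, and $\mathbb E|W|\le C\sigma h$.

(ii) If $\sigma=0$, then $F^0=0$. Otherwise the identity $\chi F^0+\kappa(F^0)^2=W$ gives

$$\mathbb EF^0=-(\kappa/\chi)\,\mathbb E(F^0)^2,\qquad F^0=(\chi/\kappa)\,g(\vartheta\eta).$$

Here $\vartheta=\kappa\sigma hm/\chi^2\to0$, and $g(t)=(\sqrt{1+4t}-1)/2$ inverts $x\mapsto x+x^2$. By dominated convergence,

$$
\mathbb E\,g(\vartheta\eta)^2=O(\vartheta^2)+\int_0^\infty2x\Pr(\vartheta\eta>x+x^2)\,dx\sim2c_0\vartheta^\alpha\int_0^\infty\frac{x^{1-\alpha}}{(1+x)^\alpha}\,dx .
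$$

The last integral equals $\mathrm B(2-\alpha,2\alpha-2)$. This proves the two claims about $F^0$.

Next, (A.1) gives $F^1=-\kappa sU/\{\chi+\kappa(U+F^1)\}$. Since $|F^1|\le Ch|U|$ and $\kappa U\ge-Ch$,

$$F^1+\frac{\kappa sU}\chi=(1+O(h))\,s\,\frac{(\kappa U)^2}{1+\kappa U},$$

with a deterministic bound on the $O(h)$ term. Because $\mathbb EU=0$,

$$\mathbb E\frac{(\kappa U)^2}{1+\kappa U}=\int_0^\infty\exp(-t)\,\{\mathbb E\exp(-t\kappa U)-1\}\,dt .$$

Let $K(t)=\log\mathbb E\exp(-t\eta)$, which lies in $[0,t]$. The identity

$$\mathbb E\exp(-t\varepsilon)-1+t=\int_0^\infty t\{1-\exp(-tx)\}\Pr(\varepsilon>x)\,dx$$

shows that $K(t)\sim c_0\Gamma(2-\alpha)t^\alpha/(\alpha-1)$ as $t\downarrow0$. Hence $K(t)\le Ct^\alpha$ for all $t$. Summing $K(t\kappa\mu_{ij}/N)$ over $j\ne i$ gives, for fixed $t$,

$$\mathbb E\exp(-t\kappa U)-1\sim\frac{c_0\Gamma(2-\alpha)}{\alpha-1}\,(t\kappa u)^\alpha\, r^{[\alpha]} .$$

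For all $t$, the left side is at most $C(thu)^\alpha\exp(Cht)$. Dominated convergence yields

$$\mathbb EF^1\sim\alpha c_0\,\mathrm B(2-\alpha,\alpha-1)\,(\kappa u)^\alpha\, s\,r^{[\alpha]} .$$

The calculation for $F^2$ is symmetric.

(iii) The first bound follows from $|\rho|\le|U|+|V|+|W|$. For the second, $hm(ab-1)=W-\rho$. By (i), (ii), and $W-F^0=(\chi-1)F^0+\kappa(F^0)^2$, this has mean absolute value $o(h)$.

For the third, write $b_j-1=(V_j+\rho_j)/s_j$. Apply Lemma A.2(ii) separately to the families $V_j$, $F_j^0$, $F_j^1$, and $F_j^2$. Their centered weighted averages are $O_p((e_1+e_2)\log N)$. Part (ii) bounds their means, and part (i) bounds the remainder.

(iv) The first two bounds follow from Lemma A.2(iii) and part (ii). For the third, integrate (A.12) first in $R$ and then in $S$ to get $|\rho_i-F_i^0|\le C(|U_i|\zeta_i+|V_i|\zeta_i')$. Lemma A.2(iii) applies again. ∎

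The final lemma uses Steps 1–4 of the proof of Theorem 1.

**Lemma A.5 (Standard errors).** *Suppose Assumption 1 holds and $h\to0$. Put $\psi^0_{ij}=[H^{-1}X_{ij}]_k$ and $\varsigma=e_1+e_2^\circ$.*

*(i) $\widehat{\rm se}=O_p(\varsigma)+o_p(e_N)$.*

*(ii) Let $\sigma=1$. If $e_N\sim e_1$, then*

$$\widehat{\rm se}^2=N^{-4}\sum_{i\ne j}(\mu_{ij}\psi^0_{ij}\eta_{ij})^2+o_p(e_1^2).$$

*If $e_N\sim e_2$, then $\widehat{\rm se}^2=N^{-2}\sum_i(\psi_{ii}^0W_i)^2+o_p(e_2^2)$.*

*(iii) If $\sigma=1$ and $[H^{-1}B_1]_k\ne0$, then $\widehat{\rm se}/\varsigma$ and $\varsigma/\widehat{\rm se}$ are both $O_p(1)$.*

*Proof.* *Step 1: The influence array.* We have $\widehat{\rm se}^2=N^{-4}\sum(y_{ij}-\hat\mu_{ij})^2\psi_{ij}^2$, where $\psi$ represents the functional $\Delta_k$ under the weights $\hat\mu$. Since $\hat\mu/\check\mu\to1$ uniformly in probability, (A.4) and (A.5) also hold for these weights. Thus

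$$\psi_{ij}=\psi_{ij}^0-f_i-g_j+o_p(1)$$

uniformly, where $f_i+g_j$ is the $\hat\mu$-weighted additive fit of $\psi^0$. As before, $f$ and $g$ are bounded and have mean square $o_p(1)$.

Divide the normal equation for row $i$ by $Na_i$. This gives $|f_i|\le Chb_i+o_p(1)$, uniformly in $i$. Columns are treated in the same way. Since $b_i\le C(S_i+Y_i)$ and $a_i\le C(R_i+Y_i)$,

$$|\psi_{ij}-\psi_{ij}^0|\le C(\zeta_i+\zeta_j')+o_p(1)\quad\text{uniformly in }i,j.\tag{A.13}$$

*Step 2: The residuals.* Off the diagonal, $|y_{ij}-\hat\mu_{ij}-\mu_{ij}\eta_{ij}|\le C(1+a_ib_j)$. Lemma A.4(iv) gives $\|a\|_2+\|b\|_2=O_p(\sqrt N+N\varsigma)$. Replacing these residuals by $\mu_{ij}\eta_{ij}$ thus changes $\widehat{\rm se}$ by $O_p(N^{-1}+\varsigma^2)=o_p(\varsigma)$.

On the diagonal, let $\hat\rho_i=(y_{ii}-\hat\mu_{ii})/N$ and $\epsilon=|\bar\rho|/h+\bar e$. The difference $\hat\rho_i-\rho_i$ can be computed from fitted exports, from fitted imports, or from the domestic cell. These three expressions give

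$$|\hat\rho_i-\rho_i|\le O_p(\epsilon)\min\{a_i,b_i,ha_ib_i\}\le O_p(\epsilon)\,(|\rho_i|+hR_iS_i).$$

For the last inequality, consider separately whether $\rho_i\le\min(R_i,S_i)$.

Since $\mathbb E\sum|U_iV_i|\le CNe_1$, the vector $(R_iS_i)_i$ has Euclidean norm $O_p(\sqrt N+Ne_1)$. By Lemma A.4(iv), replacing $\hat\rho$ by $F^0$ changes $\widehat{\rm se}$ by $o_p(\varsigma)+O_p(\epsilon hN^{-1/2})$.

This is always $o_p(e_N)$, because $\epsilon h=O_p(e_N)$. It is $o_p(\varsigma)$ when $\sigma=1$, because then $hN^{-1/2}\le e_2^\circ$. Up to that error, $\widehat{\rm se}$ is the square root of

$$N^{-4}\sum_{i\ne j}(\mu_{ij}\psi_{ij}^0\eta_{ij})^2+N^{-2}\sum_i(\psi_{ii}F_i^0)^2.\tag{A.14}$$

In the first sum we replaced $\psi$ by $\psi^0$, using (A.13) and Lemma A.2(iii). That sum has exact order $e_1^2$ in probability by Lemma A.1. The second is $O_p((e_2^\circ)^2)$. This proves (i), the first claim of (ii), and the upper bound in (iii).

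*Step 3: The domestic sum.* Let $\sigma=1$. By (A.13),

$$|\psi_{ii}-\psi_{ii}^0|\le C\min\{1,h(1+R_i+S_i)\}+Ch^2\varepsilon_{ii}+o_p(1).$$

The first term is independent of $\varepsilon_{ii}$. If $e_N\sim e_2$, then $\max_ih^2\varepsilon_{ii}=o_p(1)$, and $F_i^0=(1+o_p(1))W_i$ uniformly. Lemma A.2(iii) then gives the second claim of (ii).

For the lower bound in (iii), the condition $[H^{-1}B_1]_k\ne0$ implies $|\psi_{ii}^0|\ge c$ for a positive fraction of countries. Among these, w.p.a.1 at least $cN$ have $R_i+S_i\le C$. This set is independent of the domestic shocks.

Fix a small $\epsilon_0>0$ and let $t=\epsilon_0\min\{h^{-2},N^{1/\alpha}\}$. The number of countries in the set with $\eta_{ii}\in[t,2t]$ is conditionally binomial, with mean at least $cNt^{-\alpha}\ge c\epsilon_0^{-\alpha}$. It exceeds half its mean with probability at least $1-C\epsilon_0^\alpha$.

W.p.a.1, each such country has $|\psi_{ii}|\ge c$ and $F_i^0\ge cht$. The second sum in (A.14) is then at least

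$$cN^{-1}h^2t^{2-\alpha}=c\,\epsilon_0^{2-\alpha}(e_2^\circ)^2 .$$

Since $\epsilon_0$ is arbitrarily small, $\varsigma/\widehat{\rm se}=O_p(1)$. ∎
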